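# How Much Re-uploading Does a Random Fourier Target Need? A Sharp Trade-off Between Bandwidth and Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thabet, Monbroussou, Mamon and Landman proposed random trigonometric polynomials as quantum models that have a large weight vector and are not concentrated. They asked which circuits realize them. We determine the data encoding that this takes, for uniform inputs, Hamiltonian encodings without nonlinear preprocessing, and observables of norm at most one. Let the target have random weights on all nonzero frequencies of degree at most $L$ in each of $d$ features, with $L$ polynomially bounded. Although $L$ Pauli rotations per feature cover its spectrum, $\Theta(L\sqrt{d/\ln d})$ are necessary and sufficient to output it at the proposed scale. The lower bound allows any ordering of the gates and arbitrary trainable blocks between them, and it extends to real encoding frequencies. For integer frequencies, we also find the optimal rate of concentration below this threshold, with its leading constant when the number of rotations is much larger than $L$. A single encoding layer attains these bounds. We do not restrict the number of trainable gates, and our construction is not claimed to be efficient.

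## I. Introduction

A variational quantum circuit with Hamiltonian encoding outputs a Fourier series whose spectrum is fixed by the encoding gates [2]. Such models can often be approximated classically with random features [3]. Thabet et al. [1] argue that escaping this approximation calls for a large weight vector. Their random circuits have one, but their variance is exponentially small. They therefore introduce a family of functions with independent random weights and show that its members are typically bounded and not concentrated. Finding a circuit for these functions is left open [1, Section V A].

One might hope to obtain them by re-uploading the data a few more times than the spectrum requires, with sufficiently expressive blocks in between. We show that this fails. If the available frequencies exceed those of the target by a factor $s$, the best variance is $\exp(-\Theta(d/s^2))$, up to polynomial factors. Every constant $s$ therefore leaves the model exponentially concentrated.

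Earlier limitations concern random trainable blocks [4], a single upload on a product state [5], or the size of individual high-frequency coefficients [6]. In multivariate quantum signal processing, query lower bounds and order-dependent normalizations are known for specially constructed polynomials [7]. Our bounds concern typical targets and optimized circuits of any depth, and they survive constant relative error and polynomial rescaling.

The closest earlier result is that almost all Boolean functions of $n$ bits need about $n/2$ quantum queries [8]. Its proof bounds the norm of multiplication by the target on the reachable frequencies. In our setting that norm is already large when $s=2$, so we use a triangular part of this operator instead.

Several ingredients are borrowed. Splitting a matrix into a row-sparse and a column-sparse part comes from the theory of Schur multipliers [9]. Bożejko and Fendler [10] observed that the commutator of such a part with a translation is controlled in both rows and columns. We combine their observation with random matrix bounds and a hybrid argument in the Fourier basis [11].

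## II. Results

### A. Setup and notations

The input $x$ is uniform on $[0,2\pi]^d$. Inner products, norms and variances of functions refer to this distribution. The letters $c,C$ denote positive absolute constants, which may change from line to line.

A *model* is a function $f_Q(x)=\langle\psi(x)|O|\psi(x)\rangle$, where $O$ is Hermitian, $\|O\|\le1$, and
$$
|\psi(x)\rangle=V_m\,e^{ix_{k_m}H_m}\,V_{m-1}\cdots e^{ix_{k_1}H_1}\,V_0|0\rangle .
$$
The number of qubits, the unitaries $V_t$, the Hermitian matrices $H_t$ and the indices $k_t$ are arbitrary. All of them, and $O$, may depend on the target.

The *bandwidth* of feature $k$ is
$$
W_k=\sum_{t:\,k_t=k}\big(\lambda_{\max}(H_t)-\lambda_{\min}(H_t)\big).
$$
It is the largest frequency available in $x_k$. A Pauli rotation $e^{ix_kP/2}$ contributes $1$. The *mean bandwidth* is $\frac1d\sum_kW_k$. A model is *integer* if the eigenvalue differences of every $H_t$ are integers. It is *single-layer* if its encoding gates are simultaneous Pauli rotations on distinct qubits.

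Let $I_L=\{-L,\dots,L\}^d$ with $L\ge1$. Fix a nonempty $\Omega\subset I_L$ disjoint from $-\Omega$, and put $p=|\Omega|$ and $\Gamma=\Omega\cup-\Omega$. The random target of [1] is
$$
f^*(x)=\frac1{\sqrt p}\sum_{\omega\in\Omega}\big(\beta_{\omega,\cos}\cos(\omega\cdot x)+\beta_{\omega,\sin}\sin(\omega\cdot x)\big),
$$
with independent weights uniform in $[-\sigma,\sigma]$. The scale used there is $\sigma=\Theta(1/(d\ln(dL)))$. The spectrum is *full* if $\Gamma=I_L\setminus\{0\}$.

We always have $\|f^*\|\le\sigma$, and Hoeffding's inequality gives
$$
\Pr\big[\|f^*\|^2<\sigma^2/4\big]\le e^{-p/36}. \tag{1}
$$

### B. The largest variance compatible with the target

We say that $f_Q$ is *aligned* with $f^*$ if
$$
\langle f_Q,f^*\rangle\ge\tfrac12\sqrt{\mathbb V[f_Q]}\;\|f^*\|,
$$
that is, if their correlation coefficient is at least $1/2$. Define
$$
E=\frac{\pi^2}{6}\,\frac{d\,L(L+1)}{W^2}.
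$$

**Theorem 1.** *Let the spectrum be full and let $W\ge L$ be an integer. With probability at least $1-C/d$, the following hold.*

*(i) Every integer model of mean bandwidth at most $W$ that is aligned with $f^*$ satisfies*
$$
\mathbb V[f_Q]\le C(dW)^3\exp\!\Big(-\frac{E}{(1+4L/W)^2}\Big).
$$

*(ii) If $W\ge CL$, some single-layer model with $W$ rotations per feature is exactly a positive multiple of $f^*$ and satisfies*
$$
\mathbb V[f_Q]\ge\frac{c}{d\ln W}\exp\!\big(-E(1+CL/W)-C\sqrt E\big).
$$

In particular, the largest variance of an aligned integer model is $e^{-(1+o(1))E}$ whenever $W/L\to\infty$ and $E/\ln(dW)\to\infty$. For a model with the spectrum of the target, $\|\beta_Q\|^2=2p\,\mathbb V[f_Q]$. The theorem therefore also says how large the weight vector of [1] can be in a typical direction.

### C. Realizing the target at its own scale

Training the encoding frequencies does not remove the obstruction.

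**Theorem 2.** *Let the spectrum be full and let $W\ge L$. With probability at least $1-C/d$, every model of mean bandwidth at most $W$, integer or not, satisfies*
$$
|\langle f_Q,f^*\rangle|\le C\sigma\,(dW)^2\,e^{-c\,dL^2/W^2}.
$$

**Corollary 3.** *Fix $a\ge2$. Let the spectrum be full, $L\le d^a$ and $d^{-a}\le\sigma\le d^{-2/3}$. With probability tending to one as $d\to\infty$, the following hold, with constants depending only on $a$.*

*(i) Every model with $\|f_Q-f^*\|\le\frac12\|f^*\|$ has mean bandwidth $\Omega(L\sqrt{d/\ln d})$.*

*(ii) Some single-layer model with $O(L\sqrt{d/\ln d})$ rotations per feature satisfies $f_Q=f^*$.*

For large $d$, this range of $\sigma$ contains the scale of [1]. Those functions thus take $\Theta(Ld^{3/2}/\sqrt{\ln d})$ Pauli encoding rotations in total, while $Ld$ rotations cover their spectrum.

## III. Why re-uploading helps so little

For a finite set $A\subset\mathbb Z^d$, join two points when their difference lies in $\Gamma$. The *degeneracy* $\Delta(A)$ of this graph is the least integer such that $A$ can be ordered with every point having at most $\Delta(A)$ earlier neighbours. Equivalently, it is the largest minimum degree of an induced subgraph. We write
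$$
\eta(A)=\frac{\Delta(A)}{2p},\qquad \eta_W=\eta(\{0,\dots,W\}^d).
$$

Multiplication by $f^*$ moves each frequency to its neighbours. Let $B$ keep only the moves to earlier points. The overlap of a model with $f^*$ is at most twice the norm of $B$ applied to the final state of the circuit. This norm starts small, and trainable blocks do not change it.

An encoding gate translates frequencies, so its effect on $B$ involves only the edges whose orientation is reversed by the translation. Every row and every column contains few such edges. Since their weights are random, each gate makes very little progress.

This argument applies to every spectrum, and a single layer nearly matches it. Let $\mathcal C_{\rm all}(W)$ be the supremum of $\langle f_Q,f^*\rangle$ over integer models with all $W_k\le W$. Let $\mathcal C_{\rm one}(W)$ be the same supremum over single-layer models.

**Theorem 4.** *For every $\Omega$ and every integer $W\ge1$,*
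$$
\mathbb E\,\mathcal C_{\rm one}(W)\ge\frac\sigma7\sqrt{\eta_W},
\qquad
\mathbb E\,\mathcal C_{\rm all}(W)\le C\sigma\,d^{3/2}W\sqrt{\ln(W+2L)}\,\sqrt{\eta_{W+2L}} .
$$

On random targets, arbitrary integer re-uploading therefore gains at most a polynomial factor in expected overlap over one layer with $2L$ more rotations per feature.

## IV. Examples

### A. Sparser spectra

At fixed degree, the threshold persists for every exponentially large spectrum.

**Corollary 5.** *Fix $L$, $\gamma>0$ and $a\ge2$. Let $p\ge e^{\gamma d}$ and $d^{-a}\le\sigma\le d^{-2/3}$. With probability tending to one, the least value of $\max_kW_k$ among integer models with $\|f_Q-f^*\|\le\frac12\|f^*\|$ is $\Theta(\sqrt{d/\ln d})$. The constants depend only on $L,\gamma,a$.*

### B. Structured weights

The randomness of the weights cannot be dropped. With $\mathsf H$ the Hadamard gate, consider the multivariate Golay–Rudin–Shapiro polynomial [12]
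$$
u(x)=\langle0|\mathsf H\,e^{ix_dZ}\,\mathsf H\cdots\mathsf H\,e^{ix_1Z}\,\mathsf H|0\rangle .
$$
Its coefficients are $\pm2^{-(d+1)/2}$ on $\{\pm1\}^d$. Hence its real or its imaginary part has variance at least $1/4$, spread evenly over at least $2^{d-1}$ frequencies. A Hadamard test outputs that part with bandwidth $2$ per feature. By Corollary 5, random weights on the same spectrum require integer models of bandwidth $\Omega(\sqrt{d/\ln d})$, even at inverse polynomial scale.

## V. Discussion

### A. The obstruction is not a parameter count

Our circuits may have far more parameters than the target has weights. The target may also have a short description. Theorems 1 and 2 remain true, with other constants, for weights $\pm\sigma$ whose unbiased signs are only $q$-wise independent, for some $q=O(d^2+d\ln W)$. This is proved in Appendix A. Such signs can be generated from $O(q\log p)$ random bits.

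### B. Open questions

The observable in Theorem 1(ii) is an explicit matrix of exponential size. We do not know whether a succinct family of targets that needs this bandwidth can also be realized at this bandwidth with polynomially many gates.

We have not determined the leading constant for real frequencies. It would also be useful to replace the random target by a deterministic one. Finally, some restriction on preprocessing is necessary, since unrestricted preprocessing could compute $f^*$ itself. Which restricted nonlinear encodings lower the threshold remains open.

## VI. Conclusion

The random full-spectrum functions of [1] are exact outputs of quantum circuits with a bounded observable. For polynomially bounded degree, the bandwidth this takes exceeds that of the target by a factor $\Theta(\sqrt{d/\ln d})$. When the factor is $o(\sqrt{d/\ln d})$, every aligned model has superpolynomially small variance, whatever its trainable blocks.

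## References

[1] S. Thabet, L. Monbroussou, E. Z. Mamon, J. Landman, *When quantum and classical models disagree: learning beyond minimum norm least square*, arXiv:2411.04940.

[2] M. Schuld, R. Sweke, J. J. Meyer, Phys. Rev. A 103, 032430 (2021).

[3] J. Landman et al., arXiv:2210.13200; M. Sahebi et al., arXiv:2505.15902.

[4] H. Mhiri et al., *Constrained and vanishing expressivity of quantum Fourier models*, Quantum 9, 1847 (2025).

[5] H.-Y. Huang, S. Chen, J. Preskill, PRX Quantum 4, 040337 (2023); S. Chen et al., arXiv:2409.03684.

[6] P. Sulimov, C. Lehmann, *Hidden selection rules and amplitude ceilings in quantum Fourier models*, arXiv:2611.01314.

[7] M. Jing, X. Wang, Z. Yu, L. Zhang, arXiv:2610.03393; *Multivariate quantum signal processing on commuting Hermitian operators*, arXiv:2612.38137.

[8] A. Ambainis, A. Bačkurs, J. Smotrovs, R. de Wolf, *Optimal quantum query bounds for almost all Boolean functions*, STACS 2013.

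[9] N. Th. Varopoulos, J. Funct. Anal. 16 (1974); K. R. Davidson, A. P. Donsig, *Norms of Schur multipliers*, Illinois J. Math. 51 (2007).

[10] M. Bożejko, G. Fendler, *Herz–Schur multipliers and uniformly bounded representations of discrete groups*, Arch. Math. 57 (1991).

[11] C. Bennett, E. Bernstein, G. Brassard, U. Vazirani, SIAM J. Comput. 26 (1997); P. Høyer, T. Lee, R. Špalek, STOC 2007; M. Zhandry, CRYPTO 2019.

[12] W. Rudin, *Some theorems on Fourier coefficients*, Proc. Amer. Math. Soc. 10 (1959).

[13] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012).

[14] V. Bužek, R. Derka, S. Massar, *Optimal quantum clocks*, Phys. Rev. Lett. 82, 2207 (1999).

[15] U. Haagerup, M. Musat, *On the best constants in noncommutative Khintchine-type inequalities*, arXiv:math/0611160.

[16] D. Kane, T. Tao, *A bound on partitioning clusters*, Electron. J. Combin. 24 (2017); J. de Dios Pont, R. Greenfeld, P. Ivanisvili, J. Madrid, *Additive energies on discrete cubes*, Discrete Anal. (2023); T. Schoen, I. D. Shkredov, arXiv:1110.2986.

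## Appendix A: A random matrix bound

Write $f^*=\sum_\omega c_\omega e^{i\omega\cdot x}$. For $\omega\in\Omega$,
$$
c_\omega=\overline{c_{-\omega}}=\frac{\beta_{\omega,\cos}-i\beta_{\omega,\sin}}{2\sqrt p},
$$
and $c_\omega=0$ outside $\Gamma$. We have $|c_\omega|^2\le\sigma^2/(2p)$, and $\mathbb E\,\overline{c_\omega}c_{\omega'}=0$ for $\omega\ne\omega'$.

**Lemma 6.** *Let $R$ be a fixed real matrix indexed by a set of $N$ points of $\mathbb Z^d$, with $R_{\mu\nu}=0$ unless $\mu-\nu\in\Gamma$. Suppose every row and column has squared Euclidean norm at most $2pw$. With probability at least $1-\delta$, the matrix $M_{\mu\nu}=c_{\mu-\nu}R_{\mu\nu}$ satisfies*
$$
\|M\|\le\sigma\sqrt{2w\ln(2N/\delta)}.
$$

*Proof.* We use [13, Theorem 1.5]. If $N\times N$ matrices $A_i$ satisfy $\|\sum A_iA_i^\dagger\|\le v$ and $\|\sum A_i^\dagger A_i\|\le v$, and the $\epsilon_i$ are independent unbiased signs, then
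$$
\Pr\Big[\big\|\textstyle\sum_i\epsilon_iA_i\big\|\ge t\Big]\le2Ne^{-t^2/(2v)}.
$$
Let $R_\omega$ be the part of $R$ on the diagonal $\mu-\nu=\omega$. Then
$$
M=\frac1{2\sqrt p}\sum_{\omega\in\Omega}\big(\beta_{\omega,\cos}(R_\omega+R_{-\omega})-i\beta_{\omega,\sin}(R_\omega-R_{-\omega})\big).
$$
Conditionally on the absolute values of the weights, this is a series of the above form. By the parallelogram identity,
$$
\sum_iA_iA_i^\dagger\preceq\frac{\sigma^2}{2p}\sum_{\omega\in\Gamma}R_\omega R_\omega^\top .
$$
The last sum is diagonal, and its entries are the squared row norms of $R$. Columns are treated in the same way, so we may take $v=\sigma^2w$. ∎

*Limited independence.* Let $\ell=\lceil\ln(2N/\delta)\rceil$. For independent weights $\pm\sigma$, integrating the tail bound gives
$$
\mathbb E\operatorname{Tr}(M^\dagger M)^\ell\le2N^2\,\ell!\,(2\sigma^2w)^\ell .
$$
The left side is unchanged if the signs are only $2\ell$-wise independent. Markov's inequality then gives $\|M\|\le e\sigma\sqrt{2w\ell}$ with probability at least $1-\delta$. The proofs of Theorems 1 and 2 use Lemma 6 with $\ell=O(d^2+d\ln W)$. Their only other probabilistic inputs about the weights are second moments and (1), which is replaced by $\|f^*\|=\sigma$. This proves the claim of Section V A.

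## Appendix B: The triangular part of the target

Identify $|\nu\rangle\in\ell^2(\mathbb Z^d)$ with $e^{i\nu\cdot x}$. Multiplication by $e^{ix_k}$ is the shift $X_k|\nu\rangle=|\nu+e_k\rangle$. Multiplication by $f^*$ is the matrix $F_{\mu\nu}=c_{\mu-\nu}$.

**Lemma 7.** *Let $\Lambda\subset\mathbb Z^d$ be finite and nonempty, $\Lambda^+=\Lambda+I_L$ and $\eta=\eta(\Lambda^+)$. There is a matrix $B$, linear in the weights, with the following properties.*

*(a) $F_{\mu\nu}=(B+B^\dagger)_{\mu\nu}$ for all $\mu,\nu\in\Lambda$.*

*(b) $\|B|\nu\rangle\|^2\le\sigma^2\eta$ for all $\nu$, and $\mathbb E\,B^\dagger B\preceq\sigma^2\eta$.*

*(c) With probability at least $1-\delta$, for every $k$, the restriction of $X_k^\dagger BX_k-B$ to the span of $\{|\nu\rangle:\nu,\nu+e_k\in\Lambda\}$ has norm at most*
$$
\varepsilon=2\sigma\sqrt{\eta\ln(2d|\Lambda^+|/\delta)}.
$$

*Proof.* Fix an order $\prec$ on $\Lambda^+$ in which every point has at most $\Delta=2p\eta$ earlier neighbours. Set
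$$
B_{\mu\nu}=c_{\mu-\nu}\,\mathbf 1[\mu\prec\nu]\qquad(\mu,\nu\in\Lambda^+),
$$
and let all other entries vanish.

Property (a) follows from $c_0=0$ and $c_{-\omega}=\overline{c_\omega}$. Each column of $B$ has at most $\Delta$ nonzero entries, which gives the first part of (b). The second part follows because $\mathbb E\,B^\dagger B$ is diagonal.

For (c), let $\nu,\nu+e_k\in\Lambda$. The entry $(\mu,\nu)$ vanishes unless $\mu-\nu\in\Gamma$. In that case $\mu,\mu+e_k\in\Lambda^+$, and the entry equals
$$
c_{\mu-\nu}\big(\mathbf 1[\mu+e_k\prec\nu+e_k]-\mathbf 1[\mu\prec\nu]\big).
$$
If it is nonzero, one indicator equals $1$ and the other equals $0$. This restricts both columns and rows:

- An indicator equal to $1$ means $\mu\prec\nu$ or $\mu+e_k\prec\nu+e_k$. For fixed $\nu$, this leaves at most $2\Delta$ values of $\mu$.
- An indicator equal to $0$ means $\nu\prec\mu$ or $\nu+e_k\prec\mu+e_k$. For fixed $\mu$, this leaves at most $2\Delta$ values of $\nu$.

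Apply Lemma 6 with $w=2\eta$, and take a union bound over $k$. ∎

**Lemma 8.** *Fix integers $W_1,\dots,W_d\ge0$ with sum at most $T$, where $T\ge1$. Let $\Lambda=\prod_k\{0,\dots,W_k\}$. On the event in Lemma 7(c), every integer model whose bandwidths are at most $W_1,\dots,W_d$ satisfies $|\langle f_Q,f^*\rangle|\le3T\varepsilon$.*

*Proof.* Global phases do not affect $f_Q$, so we may assume $\lambda_{\min}(H_t)=0$. Writing $H_t=\sum_{j\ge1}\mathbf 1[H_t\ge j]$ splits the encoding into at most $T$ gates $e^{ix_k\Pi}$, where $\Pi$ is a projector.

Let $\mathcal H$ be the Hilbert space of the circuit. Regard the current state, as a function of $x$, as a unit vector $\Psi\in\mathcal H\otimes\ell^2(\mathbb Z^d)$. It is always supported on $\Lambda$. Just before a gate on feature $k$, its support also satisfies $\nu+e_k\in\Lambda$.

Let $B$ act on the second factor. Initially the frequency is $0$, so $\|B\Psi\|\le\sigma\sqrt\eta\le\varepsilon/2$. A trainable block acts on the first factor and preserves $\|B\Psi\|$. An encoding gate acts as the unitary $S=(1-\Pi)\otimes1+\Pi\otimes X_k$, and
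$$
S^\dagger BS=B+\Pi\otimes(X_k^\dagger BX_k-B).
$$
Thus $\|BS\Psi\|\le\|B\Psi\|+\varepsilon$. For the final state, Lemma 7(a) gives
$$
|\langle f_Q,f^*\rangle|=|\langle\Psi|O\otimes(B+B^\dagger)|\Psi\rangle|\le2\|B\Psi\|\le\varepsilon+2T\varepsilon .\qquad∎
$$

## Appendix C: Proof of Theorem 1

Below, $j$ is uniform on $\{-L,\dots,L\}$, so $\mathbb E j^2=L(L+1)/3$. For $0<\theta\le\pi/(4L)$,
$$
\lambda(\theta):=\mathbb E\cos(j\theta)=\frac{\sin((2L+1)\theta/2)}{(2L+1)\sin(\theta/2)}\le e^{-L(L+1)\theta^2/6}. \tag{2}
$$
The inequality holds because the power series $-\ln(\sin y/y)=y^2/6+\cdots$, valid for $|y|<\pi$, has nonnegative coefficients.

### 1. Upper bound on the variance

Fix integer bandwidths with $\sum_kW_k\le dW$, and take $\Lambda$ as in Lemma 8. Put
$$
\theta_k=\frac{\pi}{W_k+4L},\qquad h(\nu)=\prod_k\sin\big(\theta_k(\nu_k+2L)\big).
$$
The function $h$ is positive on $\Lambda^+$ and nonnegative on $\Lambda^++I_L$. For $\omega$ uniform on $I_L$,
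$$
\mathbb E\,h(\nu+\omega)=h(\nu)\prod_k\lambda(\theta_k).
$$

Order $\Lambda^+$ by decreasing $h$. An earlier neighbour of $\nu$ satisfies $h(\nu+\omega)\ge h(\nu)$. By Markov's inequality, this holds for at most a fraction $\prod_k\lambda(\theta_k)$ of $I_L$. It holds for $\omega=0$, so the fraction of $\Gamma$ is no larger. By (2) and convexity,
$$
\eta(\Lambda^+)\le\exp\Big(-\frac{\pi^2L(L+1)}6\sum_k\frac1{(W_k+4L)^2}\Big)\le\exp\Big(-\frac{E}{(1+4L/W)^2}\Big).
$$

There are at most $\binom{dW+d}{d}\le(2eW)^d$ choices of bandwidths. Each has $|\Lambda^+|\le(4W)^d$, by the inequality of arithmetic and geometric means. Apply Lemma 8 to all of them, with $T=dW$ and $\delta=(2eW)^{-d}/d$. With probability at least $1-1/d$, every integer model of mean bandwidth at most $W$ then satisfies
$$
\langle f_Q,f^*\rangle^2\le C\sigma^2(dW)^3e^{-E/(1+4L/W)^2}.
$$
Outside the event in (1), an aligned model has $\mathbb V[f_Q]\le16\langle f_Q,f^*\rangle^2/\sigma^2$. This proves (i).

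### 2. The single-layer construction

We use a truncated version of the sine state from phase estimation [14]. Let $\theta=\pi/(W+2L)$. Let $\alpha$ be the unit vector with $\alpha_u\propto\sin(\theta(u+L))$ for $0\le u\le W$, and $\alpha_u=0$ otherwise. Note that $\alpha_u=\alpha_{W-u}$.

The untruncated sine is nonnegative on $[-L,W+L]$. Hence, for $|j|\le L$ and $0\le u\le W$,
$$
\alpha_{u+j}+\alpha_{u-j}\le2\cos(j\theta)\,\alpha_u. \tag{3}
$$
Equality holds except for at most $2L$ values of $u$ near the endpoints. For those values, both $\alpha_u$ and the defect are $O(L/W^{3/2})$. Multiplying by $\alpha_u$ and summing gives
$$
r(j):=\sum_u\alpha_u\alpha_{u+j}=\cos(j\theta)-O(L^3/W^3). \tag{4}
$$

Set $a_\nu=\prod_k\alpha_{\nu_k}$. Store each $\nu_k$ in unary on $W$ qubits. One layer of $Z$ rotations then prepares, up to a global phase,
$$
|\psi(x)\rangle=\sum_\nu a_\nu e^{i\nu\cdot x}|\nu\rangle. \tag{5}
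$$
With all indices restricted to $\{0,\dots,W\}^d$, define
$$
\rho_{\mu\nu}=\min\Big(\frac{a_\mu}{a_\nu},\frac{a_\nu}{a_\mu}\Big)^{1/2},\qquad
n(\omega)=\sum_\mu a_\mu a_{\mu+\omega}\,\rho_{\mu,\mu+\omega}.
$$
Let $R_{\mu\nu}=\rho_{\mu\nu}/n(\nu-\mu)$ if $\nu-\mu\in\Gamma$, and $R_{\mu\nu}=0$ otherwise. This matrix is symmetric, so $\widetilde O_{\mu\nu}=c_{\nu-\mu}R_{\mu\nu}$ is Hermitian. By the definition of $n$,
$$
\langle\psi(x)|\widetilde O|\psi(x)\rangle=f^*(x).
$$

It remains to bound $\|\widetilde O\|$. For $\omega\in I_L$, we can write
$$
n(\omega)=\mathbb E\,e^{-|Y_1+\dots+Y_d|/2}\;\prod_kr(\omega_k).
$$
Here the $Y_k=\ln(\alpha_{u+\omega_k}/\alpha_u)$ are independent, with $u$ drawn with probability $\alpha_u\alpha_{u+\omega_k}/r(\omega_k)$. The reflection $u\mapsto W-u-\omega_k$ shows that $Y_k$ is symmetric. Moreover,
$$
\mathbb EY_k^2\le2(\mathbb E\cosh Y_k-1)\le2\big(1/r(\omega_k)-1\big)=O(L^2/W^2).
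$$
Thus $\mathbb E|\sum_kY_k|=O(\sqrt E)$, and Jensen's inequality yields
$$
n(\omega)\ge e^{-C\sqrt E}\prod_kr(\omega_k). \tag{6}
$$

Now use $\rho_{\mu\nu}^2\le a_\nu/a_\mu$, followed by (3), (4) and (6). For every $\mu$,
$$
\sum_\nu R_{\mu\nu}^2\le|I_L|\,e^{C\sqrt E}\Big(\mathbb E_j\frac{\cos(j\theta)}{r(j)^2}\Big)^d
\le(2p+1)\,e^{E(1+CL/W)+C\sqrt E}.
$$
The last step uses $\cos(j\theta)/r(j)^2=1+j^2\theta^2/2+O(L^3/W^3)$. Lemma 6, applied to the transpose of $\widetilde O$, shows that with probability at least $1-1/d$,
$$
\|\widetilde O\|^2\le C\sigma^2\,d\ln W\;e^{E(1+CL/W)+C\sqrt E}.
$$
Taking $O=\widetilde O/\|\widetilde O\|$ and using (1) proves (ii). ∎

The same construction applies to any $\Omega$. Equations (4) and (6) bound every entry of $R$ by $e^{C(E+\sqrt E)}$. Hence, for $W\ge CL$ and with probability at least $1-1/d$,
$$
\|\widetilde O\|^2\le C\sigma^2\,d\ln W\;e^{C(E+\sqrt E)}. \tag{7}
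$$

## Appendix D: Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* The model need not be periodic, so we work in $L^2(\mathbb R^d)$ with frequency variable $\xi$. Let $X^s$ be multiplication by $e^{is\cdot x}$, which translates $\xi$ by $s$. Let $g$ be the normalized indicator of $[0,2\pi]^d$. With $\Psi(x)=g(x)|\psi(x)\rangle$, we have
$$
\langle f_Q,f^*\rangle=\langle\Psi|O\otimes F|\Psi\rangle .
$$

**Truncating the initial state.** Put $\theta=1/(16W)$ and $\Phi(\xi)=\sum_k\cos(\theta\xi_k)$. Let $g'$ be the part of $g$ with frequencies in
$$
G=\{\xi:\ \Phi(\xi)\ge3d/4,\ \|\xi\|_\infty\le2^d\}.
$$
Under the density $|\hat g|^2$, the coordinates $\xi_k$ are independent with density $\sin^2(\pi\xi)/(\pi\xi)^2$. The autocorrelation of an interval gives $\mathbb E\cos(\theta\xi_k)=1-\theta/(2\pi)\ge0.99$. Hoeffding's inequality and a union bound imply
$$
\|g-g'\|^2\le e^{-d/40}+d\,2^{-d}.
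$$

Since $F$ commutes with the circuit, replacing $g$ by $g'$ changes the overlap by at most $\|g-g'\|(\|Fg\|+\|Fg'\|)$. We have $\|Fg\|\le\sigma$ and $\mathbb E\|Fg'\|^2\le\sigma^2$. With probability at least $1-1/d$, the change is therefore at most $C\sigma e^{-cd}$, simultaneously for all circuits.

**Ordering the reachable frequencies.** As before, assume $\lambda_{\min}(H_t)=0$. Starting from $g'$, every intermediate state has its frequencies in
$$
\mathcal R=G+\{s\in[0,\infty)^d:\|s\|_1\le dW\}.
$$
Let $\Lambda$ consist of the integer points within $\ell_\infty$ distance $2$ of $\mathcal R$. Then $\ln|\Lambda^+|=O(d^2+d\ln W)$. The function $\Phi$ is $\theta$-Lipschitz for the $\ell_1$ norm, so on $\Lambda^+$,
$$
\Phi\ge3d/4-\theta d(W+2+L)\ge d/2 .
$$

Order $\Lambda^+$ by decreasing $\Phi$. For $\nu\in\Lambda^+$ and $\omega$ uniform on $I_L$, equation (2) gives
$$
\mathbb E\,\Phi(\nu+\omega)=\lambda(\theta)\Phi(\nu)\le\Phi(\nu)-c\,d\,\theta^2L^2 .
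$$
The $d$ summands of $\Phi(\nu+\omega)$ are independent, and each lies in an interval of length at most $2L\theta$. Hoeffding's inequality bounds the probability that $\Phi(\nu+\omega)\ge\Phi(\nu)$. Removing $\omega=0$ as in Appendix C, we obtain
$$
\eta=\eta(\Lambda^+)\le e^{-c\,dL^2/W^2}.
$$

**Fractional shifts.** Take $B$ and $\varepsilon$ from Lemma 7 with $\delta=1/d$. Splitting $\xi$ into its integer and fractional parts identifies $L^2(\mathbb R^d)$ with $\ell^2(\mathbb Z^d)\otimes L^2([0,1)^d)$. The operators $F$ and $X_k$ act on the first factor, and we let $B$ act there too. Define
$$
\overline B=\int_{[0,1)^d}X^{-s}BX^s\,ds .
$$
Since $F$ commutes with $X^s$, Lemma 7(a) shows that $F$ and $\overline B+\overline B^\dagger$ have the same matrix elements between vectors supported in $\mathcal R$. Lemma 7(b) gives $\mathbb E\|\overline Bg'\|^2\le\sigma^2\eta$. Thus $\|\overline Bg'\|\le\sigma\sqrt{d\eta}$ with probability at least $1-1/d$.

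For $0\le\tau\le1$, shifting the domain of integration gives
$$
X^{-\tau e_k}\,\overline B\,X^{\tau e_k}-\overline B=\int_{s\in[0,1)^d,\ s_k<\tau}X^{-s}(X_k^\dagger BX_k-B)X^s\,ds .
$$
On vectors supported in $\mathcal R$, this has norm at most $\tau\varepsilon$ by Lemma 7(c).

Split each encoding gate into equal pieces whose generators have spectrum in $[0,w]$ with $w\le1$. The widths $w$ sum to at most $dW$. A piece acts as $\sum_\tau P_\tau\otimes X^{\tau e_k}$, where the $P_\tau$ are its spectral projectors. It therefore increases $\|\overline B\Psi\|$ by at most $w\varepsilon$. As in Lemma 8,
$$
|\langle f_Q,f^*\rangle|\le2\sigma\sqrt{d\eta}+2dW\varepsilon+C\sigma e^{-cd}.
$$
Finally, $\varepsilon\le C\sigma dW\sqrt\eta$ and $L\le W$, which gives the theorem. ∎

*Proof of Corollary 3.* Outside the event in (1), a model as in (i) satisfies
$$
\langle f_Q,f^*\rangle\ge\tfrac12\|f^*\|^2\ge\sigma d^{-a}/8. \tag{8}
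$$
Take $W=bL\sqrt{d/\ln d}$ for a constant $b\le1$. For large $d$, the bound of Theorem 2 is at most $C\sigma d^{2a+3-c/b^2}$. This contradicts (8) when $b$ is small enough in terms of $a$.

For (ii), take $W=\lceil bL\sqrt{d/\ln d}\rceil$, so that $E\le4\ln d/b^2$. If $b$ is a large enough constant, (7) gives $\|\widetilde O\|^2\le\sigma^2d^{4/3}\le1$ for large $d$. We may then use $O=\widetilde O$. This argument works for every $\Omega$. ∎

## Appendix E: Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* Apply Lemma 8 with all $W_k=W$. The set $\Lambda^+$ is a translate of $\{0,\dots,W+2L\}^d$. Integrating the resulting tail bound over $\delta$ proves the second inequality.

For the first inequality, we use [15, Lemma 2.13] in the following form. Suppose Hermitian matrices $J_i$ satisfy $\sum_iJ_i^2\preceq v$. Then there is a Hermitian matrix $Y(\epsilon)$, depending on independent unbiased signs, such that $\|Y\|\le\sqrt{3v}$ and $\mathbb E\,\epsilon_iY=J_i$ for all $i$.

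We may assume $\Delta=2p\eta_W>0$. Choose an induced subgraph of $\{0,\dots,W\}^d$ with minimum degree $\Delta$, and let $m_0$ be its number of edges. On its vertices and edges, set
$$
a_\nu=\sqrt{\frac{\deg\nu}{2m_0}},\qquad \rho_{\mu\nu}=\max(\deg\mu,\deg\nu)^{-1/2},
$$
and extend both by zero. Use the state (5) with these amplitudes. For $\omega\in\Omega$, define
$$
D_\omega=\sum_\mu\rho_{\mu,\mu+\omega}|\mu\rangle\langle\mu+\omega|,\qquad J_\omega=D_\omega+D_\omega^\dagger .
$$
Since $\sum_\nu\rho_{\mu\nu}^2\le1$,
$$
\sum_\omega J_\omega^2\preceq2\sum_\omega(D_\omega D_\omega^\dagger+D_\omega^\dagger D_\omega)\preceq2 .
$$

Take $\epsilon_\omega=\operatorname{sign}\beta_{\omega,\cos}$ and $O=Y(\epsilon)/\sqrt6$. Then $\mathbb E\,\beta_{\omega,\cos}O=\sigma J_\omega/(2\sqrt6)$ and $\mathbb E\,\beta_{\omega,\sin}O=0$. It follows that
$$
\mathbb E\langle f_Q,f^*\rangle=\frac{\sigma}{2\sqrt{6p}}\sum_{\text{edges }\{\mu,\nu\}}a_\mu a_\nu\rho_{\mu\nu}.
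$$
Each of the $m_0$ terms equals $\sqrt{\min(\deg\mu,\deg\nu)}/(2m_0)$. The expectation is therefore at least $\sigma\sqrt\Delta/(4\sqrt{6p})\ge\sigma\sqrt{\eta_W}/7$. ∎

*Proof of Corollary 5.* The upper bound was proved in Appendix D. For the lower bound, we estimate $\eta_K$ using tensorization and higher energies, as in [16].

Write $(a\star b)(\omega)=\sum_\nu a_{\nu+\omega}b_\nu$. For an integer $s\ge2$, let $M_d$ be the maximum of $\|a\star b\|_s$ over nonnegative unit vectors in $\ell^2(\{0,\dots,K\}^d)$.

Slice $a$ and $b$ along their first coordinate, and let $\alpha,\alpha'$ be their vectors of slice norms. Minkowski's inequality gives
$$
\|(a\star b)(j,\cdot)\|_s\le M_{d-1}\,(\alpha\star\alpha')(j).
$$
Hence $M_d\le M_1^d$.

To bound $M_1$, put $P_\alpha(y)=\sum_u\alpha_u\alpha_{u+y_1}\cdots\alpha_{u+y_{s-1}}$ for $y\in\mathbb Z^{s-1}$. Expanding both sides shows that
$$
\|\alpha\star\alpha'\|_s^s=\sum_yP_\alpha(y)P_{\alpha'}(y).
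$$
By Cauchy–Schwarz, it suffices to consider $\alpha=\alpha'$.

For $1\le|j|\le K$, the number $(\alpha\star\alpha)(j)$ is half the adjacency quadratic form of disjoint paths, each with at most $\lfloor K/|j|\rfloor+1$ vertices. Therefore
$$
(\alpha\star\alpha)(j)\le\cos\frac{\pi}{\lfloor K/|j|\rfloor+2}\le\cos\frac{\pi|j|}{3K}\le e^{-j^2/(2K^2)}.
$$
Take $s=\kappa K^2$, where the integer $\kappa=\kappa(\gamma)\ge2$ is so large that $\sum_{j\in\mathbb Z}e^{-\kappa j^2/2}\le e^{\gamma/2}$. Then $M_d^s\le e^{\gamma d/2}$.

For nonempty $A\subset\{0,\dots,K\}^d$, let $a=\mathbf 1_A/\sqrt{|A|}$. The average degree of $A$ is $\sum_{\omega\in\Gamma}(a\star a)(\omega)$. Minimum degree is at most average degree, so Hölder's inequality gives
$$
\eta_K\le(2p)^{-1/s}M_d\le e^{-\gamma d/(2\kappa K^2)}.
$$

Apply Lemma 8 with all bandwidths equal to $W=\lfloor b\sqrt{d/\ln d}\rfloor$, with $K=W+2L$ and $\delta=1/d$. For a small enough constant $b$ and large $d$, the resulting bound contradicts (8). ∎
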